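# THE BAHADUR–KIEFER REPRESENTATION OF THE SIMPLICIAL MEDIAN OF AN ASYMMETRIC DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order in probability and the limit distribution of the remainder in the linear approximation of the simplicial median, in every dimension $d\ge2$. We assume that the density is smooth, has decaying derivatives and is positive at the median, that the depth has a unique maximum with nonsingular Hessian, and that the sample depth there is a nondegenerate U-statistic. The last condition excludes angular symmetry. The remainder has order $(\log\log n/n)^{1/2}$ if $d=2$, $n^{-5/6}$ if $d=3$, $(\log n)^{1/2}/n$ if $d=4$, and $1/n$ if $d\ge5$. For $d=3$ the limit involves a stable law of index $3/2$. In the plane, no linear statistic gives a remainder of smaller order, and each further Newton step only adds one more iteration to the logarithm.

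*Key words and phrases:* Bahadur–Kiefer representations, simplicial depth, U-processes, stable laws, Poisson processes.

## 1. The Bahadur–Kiefer representation of the simplicial median

This paper determines how far the simplicial median is from a linear statistic. Let $X,X_1,X_2,\dots$ be i.i.d.r.v.'s with law $P$ on $\mathbb R^d$, $d\ge2$, and put $m=d+1$. Let $K(t;x_1,\dots,x_m)$ be the indicator that $t$ lies in the convex hull of $x_1,\dots,x_m$. Liu (1990) introduced the simplicial depth and its sample version,

$$D(t)=E[K(t;X_1,\dots,X_m)],\qquad D_n(t)=\binom nm^{-1}\sum_{i_1<\dots<i_m}K(t;X_{i_1},\dots,X_{i_m}).$$

A sample simplicial median $\hat\theta_n$ is any measurable maximizer of $D_n$. It is one of the standard affine equivariant extensions of the median, and it estimates the maximizer $\theta_0$ of $D$.

For a sample quantile, Bahadur (1966) bounded the error of the linear approximation, and Kiefer (1967) showed that this error has a limit law at the scale $n^{-3/4}$. For the spatial median the scale is $n^{-1}$ when $E[|X-\theta_0|^{-2}]<\infty$ (Arcones and Mason (1997)). This condition typically fails in the plane. There, Arcones (1998) found the scale $n^{-1}(\log n)^{1/2}$, with a Gaussian matrix times an independent Gaussian vector as the limit.

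These results start from an estimating equation. The simplicial median has none, since $D_n$ is piecewise constant. Limit theorems for the process $D_n$ were proved by Dümbgen (1992) and Arcones and Giné (1993). Arcones, Chen and Giné (1994) proved asymptotic normality of the simplicial median under angular symmetry and smoothness conditions. Their method, like that of Sherman (1993), discards the degenerate part of the U-process as $o_P(n^{-1})$, which leaves a remainder $o_P(n^{-1/2})$. Fan *et al.* (2020) give upper bounds on the remainder for rank estimators of a similar type. An exact law requires control of $D_n$ around a random point, with an error as small as $o_P(n^{-2})$.

For $1\le j\le m$, let

$$K_j(t;x_1,\dots,x_j)=E[K(t;x_1,\dots,x_j,X_{j+1},\dots,X_m)],\qquad q(y)=mK_1(\theta_0;\theta_0+y).$$

The function $q$ depends only on the direction of $y$. Derivatives of $K_j$ are taken in $t$. Their existence, and that of the derivatives of $D$ and $q$, is shown in Lemma 2.1. Put $A=-\nabla^2D(\theta_0)$ and

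$$\psi(x)=mA^{-1}\nabla K_1(\theta_0;x),\qquad R_n=\hat\theta_n-\theta_0-n^{-1}\sum_{i=1}^n\psi(X_i).$$

With $\sigma$ the surface measure on the unit sphere, let $\Sigma=E[\psi(X)\psi(X)']$ if $d\ge3$, and

$$\Sigma=\tfrac12f(\theta_0)\,A^{-1}\Big(\int\nabla q\,(\nabla q)'\,d\sigma\Big)A^{-1}\qquad\text{if } d=2,$$

where $f$ is the density of $X$. The operator $\pi_j$ centers a kernel under $P$ in each of its $j$ variables. We write $I_1,I_2$ for the single and double Wiener–Itô integrals with control measure $P$. The main theorem is as follows.

**THEOREM 1.1.** *Suppose that:*

(i) *$X$ has a $C^3$ density $f$, and $|\nabla^lf(x)|\le C(1+|x|)^{-d-l-\eta}$ for $0\le l\le3$ and some $C,\eta>0$.*

(ii) *$D$ has a unique maximizer $\theta_0$, and $A$ is positive definite.*

(iii) *$f(\theta_0)>0$, and $q$ is not constant on $\mathbb R^d\setminus\{0\}$.*

*Then $\Sigma$ is positive definite and, with $Z\sim N(0,\Sigma)$, the following hold.*

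(a) *If $d=2$, then $(n/\log\log n)^{1/2}R_n\overset d\to2^{1/2}Z$.*

(b) *If $d=3$, then $n^{5/6}R_n\overset d\to A^{-1}SZ$. Here $S$ is a random symmetric matrix, independent of $Z$, with the $3/2$-stable law*

$$\log E[e^{i\operatorname{tr}(TS)}]=f(\theta_0)\int_{\mathbb R^3}\big(e^{i\beta(y)}-1-i\beta(y)\big)\,dy,\qquad \beta=\operatorname{tr}(T\nabla^2q).$$

(c) *If $d=4$, then $n(\log n)^{-1/2}R_n\overset d\to A^{-1}SZ$. Here $S$ is a centered Gaussian symmetric matrix, independent of $Z$, with $\operatorname{Var}(\operatorname{tr}(TS))=\frac14f(\theta_0)\int\beta^2\,d\sigma$.*

(d) *If $d\ge5$, then, taking $Z=I_1(\psi)$,*

$$nR_n\overset d\to A^{-1}\Big\{mI_1\big(\pi_1\nabla^2K_1(\theta_0;\cdot)\big)Z+\tfrac12\nabla^3D(\theta_0)[Z,Z]+\tbinom m2I_2\big(\pi_2\nabla K_2(\theta_0;\cdot)\big)\Big\}.$$

*In each case the limit is different from zero with probability one.*

The dependence on $d$ has a simple source. For the spatial median, the function with a direction-dependent discontinuity is the score $x/|x|$. Here it is $q$, which appears in the criterion itself, so the singularity is stronger by one derivative. The logarithm that Arcones (1998) found in dimension two therefore moves to dimension four, and different laws appear below it. In dimension three the nearest observations dominate, as in Holtsmark's law for a random gravitational field.

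In the plane more can be said. The Hájek projection of $D_n$ is

$$\Phi_n(t)=D(t)+\frac mn\sum_{i=1}^n\big(K_1(t;X_i)-D(t)\big).$$

Successive stochastic approximations of $\hat\theta_n$ are given by the Newton steps

$$\theta_{n,0}=\theta_0,\qquad\theta_{n,k+1}=\theta_{n,k}+A^{-1}\nabla\Phi_n(\theta_{n,k}),$$

where an undefined gradient is taken to be zero. Thus $R_n=\hat\theta_n-\theta_{n,1}$. Write $L_1=\log n$ and $L_{k+1}=\log L_k$.

**THEOREM 1.2.** *Let $d=2$ and assume* (i)–(iii).

(a) *For each fixed $p$, with $Z_0,Z_1,\dots$ independent $N(0,\Sigma)$ vectors,*

$$\Big((n/L_{k+1})^{1/2}(\hat\theta_n-\theta_{n,k})\Big)_{0\le k\le p}\overset d\to(Z_0,2^{1/2}Z_1,\dots,2^{1/2}Z_p).$$

(b) *There are no Borel functions $\phi_n:\mathbb R^2\to\mathbb R^2$ such that*

$$\hat\theta_n-\sum_{i=1}^n\phi_n(X_i)=o_P\big((\log\log n/n)^{1/2}\big).$$

So no fixed number of steps reaches the accuracy $n^{-1/2}$. Moreover, the usual linear representation with error $o_P(n^{-1/2})$ fails even if the influence function is allowed to depend on $n$.

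The condition on $q$ says that the U-statistic $D_n(\theta_0)$ is nondegenerate. For $d=2$ it holds exactly when $P$ is not angularly symmetric about $\theta_0$ (Jentsch, Nagy and Wendler (2026)). The hypotheses cover the basic contamination model of robust statistics.

**PROPOSITION 1.1.** *Let $d\ge2$ and $\mu\ne0$. For all sufficiently small $\epsilon>0$, the law $(1-\epsilon)N(0,I)+\epsilon N(\mu,I)$ satisfies* (i)–(iii).

We do not treat the almost sure behavior of $R_n$, nor its exact order when (iii) fails.

## 2. Proof of Theorem 1.1

Part (a) is contained in Theorem 1.2, which is proved in Section 3. Lemmas 2.1–2.4 hold for all $d\ge2$. We assume (i)–(iii) and take $\theta_0=0$. The letter $C$ denotes constants that do not depend on $n$, and $B(a,r)$ is a closed ball. We write $P_n$ for the empirical measure, $U_ng$ for the U-statistic with kernel $g$, $\|s\|_A^2=s'As$, and

$$\operatorname{osc}(V;a,r)=\sup_{s,t\in B(a,r)}|V(s)-V(t)|.$$

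The Hoeffding decomposition is

$$D_n=\Phi_n+\sum_{j=2}^m\tbinom mjW_{n,j},\qquad\Phi_n=D+mW_{n,1},\qquad W_{n,j}(t)=U_n\pi_jK_j(t;\cdot).$$

We use two known results. The first is the uniform entropy bound for U-processes (de la Peña and Giné (1999), Chapter 5; Chen and Kato (2020), Section 5), with its entropy integral evaluated.

**THEOREM 2.1.** *Let $\mathcal G$ be a class of symmetric kernels in $j$ variables, jointly Borel in the variables and a Euclidean parameter. Suppose that its $L_2(\nu)$ covering numbers are at most $(c/\epsilon)^v$ for all $\epsilon\le1$ and all probability measures $\nu$. If $\mathcal G$ has an envelope $F\ge\gamma$, where $0<\gamma\le1/2$, then*

$$E\Big[\sup_{g\in\mathcal G}|U_n\pi_jg|\Big]\le C(c,v,j)\,n^{-j/2}\|F\|_{L_2(P^j)}(\log\gamma^{-1})^{j/2}.$$

**THEOREM 2.2.** (Esseen (1968)) *If $\xi_1,\xi_2,\dots$ are i.i.d. in $\mathbb R^d$ and their law is not concentrated on a hyperplane, then $\sup_b\Pr\{|\xi_1+\dots+\xi_n-b|\le1\}\le Cn^{-d/2}$.*

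The kernels $K(t;\cdot)$ are indicators of a semialgebraic family of sets, so they form a VC class. By Jensen's inequality, integrating out variables preserves uniform covering bounds. Hence Theorem 2.1 applies to $\{K_j(t;\cdot)\}_t$ and, in the same way, to $\{q(\cdot-t)\}_t$. In particular,

$$\sup_t|W_{n,j}(t)|=O_P(n^{-j/2}),\qquad\sup_t|D_n(t)-\Phi_n(t)|=O_P(n^{-1}).\tag{2.1}$$

We also use the usual peeling bound. If $\alpha\le1$, $\rho\le R$ and $E[\sup_{|s|\le r}|V(s)|]\le cr^\alpha$ for $\rho\le r\le2R$, then summing over dyadic shells gives

$$E\Big[\sup_{|s|\le R}\frac{|V(s)|}{|s|^2+\rho^2}\Big]\le Cc\rho^{\alpha-2}.\tag{2.2}$$

For $x=(x_1,\dots,x_j)$, let $\delta=\delta(t;x)$ be the minimum of 1 and the distance from $t$ to the affine hull of $x_1,\dots,x_j$. The first lemma derives the smoothness of the kernels from affine invariance.

**LEMMA 2.1.** *The function $D$ is $C^3$. For $1\le j\le d$, $K_j(\cdot;x)$ is $C^3$ where $\delta>0$, and for $|t|\le1$,*

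$$|\nabla^lK_j(t;x)|\le C\delta^{-l},\qquad l\le3,\tag{2.3}$$

$$\Pr\{\delta(t;X_1,\dots,X_j)\le\epsilon\}\le C\epsilon^{d+1-j}.\tag{2.4}$$

*The function $q$ is $C^3$ off the origin, with $|\nabla^lq(y)|\le C|y|^{-l}$ for $l\le3$. For $|t|\le1$, the difference $e(t;x)=mK_1(t;x)-q(x-t)$ satisfies*

$$|e|\le C|t|,\qquad|\nabla^le|\le C(|t|\delta^{-l}+\delta^{1-l}),\quad l=1,2.\tag{2.5}$$

PROOF. For an invertible affine map $T$, the density of $T^{-1}X$ is $f_T=|\det T|\,f\circ T$. By (i), the derivatives of $f_T(z)$ of order at most 3 in the coefficients of $T$ are bounded by $C(1+|z|)^{-d-\eta}$, locally uniformly in $T$. Hence, for any Borel $0\le F\le1$, the map

$$T\mapsto\int F(z_1,\dots,z_p)\prod_{i=1}^pf_T(z_i)\,dz\tag{2.6}$$

is $C^3$, with local bounds on its derivatives that do not depend on $F$. Taking translations shows that $D$ is $C^3$.

Suppose $\delta(t;x)>0$. There is an affine function $\lambda$ with $\lambda(x_i)=0$ for all $i$, $\lambda(t)=1$ and $|\nabla\lambda|\le1/\delta$. The map $T_sz=z+\lambda(z)s$ fixes each $x_i$ and sends $t$ to $t+s$. By affine invariance of $K$, for small $s$,

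$$K_j(t+s;x)=\int K(t;x,z)\prod_if_{T_s}(z_i)\,dz.$$

The coefficients of $T_s$ are affine in $s$, with derivatives at most $C/\delta$ when $|t|\le1$. The chain rule at $s=0$ gives (2.3).

Suppose $|\sum\alpha_i(X_i-t)|\le\epsilon$ with $\sum\alpha_i=1$. Some $|\alpha_i|$ is at least $1/j$, and then $X_i-t$ is within $j\epsilon$ of the span of the other $j-1$ vectors. By (i), the orthogonal projections of $X$ have uniformly bounded densities. Conditioning on the other vectors gives (2.4).

Finally, $\kappa(s,y)=mK_1(s;s+y)$ is homogeneous of degree 0 in $y$. Fix $y_0\ne0$. The map $Tz=s+z+|y_0|^{-2}(y_0'z)(y-y_0)$ sends $0$ to $s$ and $y_0$ to $s+y$. So (2.6), with $F=K(0;y_0,\cdot)$, shows that $\kappa$ is jointly $C^3$ for $y$ near $y_0$. By homogeneity, $|\partial_s^a\partial_y^b\kappa|\le C|y|^{-b}$ for $a+b\le3$ and $|s|\le1$. The remaining claims follow from $q=\kappa(0,\cdot)$ and $e(t;x)=\kappa(t,x-t)-\kappa(0,x-t)$. □

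**LEMMA 2.2.** *For $1\le l\le\min(3,d-1)$, $E[\nabla^lK_1(0;X)]=\nabla^lD(0)$. In particular, $E[\psi(X)]=0$. The matrix $\Sigma$ is positive definite.*

PROOF. Subtract from $K_1(s;x)$ its Taylor polynomial of degree $l$ at $0$, and divide by $|s|^l$. The result tends to zero as $s\to0$ for $x\ne0$. It is bounded by $C\delta(0;x)^{-l}$: use Taylor's theorem if $\delta>2|s|$, and bound each term by (2.3) otherwise. Since $l<d$, dominated convergence gives the first claim.

Differentiating $D(t)=\int K(0;z)\prod f(t+z_i)\,dz$ gives $\nabla D(t)=m\int K_1(t;x)\nabla f(x)\,dx$. Differentiating again, with the same domination, we get

$$\int\psi(x)\nabla f(x)'\,dx=-I.$$

Since $\nabla f=0$ wherever $f=0$, the relation $v'\psi(X)=0$ a.s. forces $v=0$. This settles $d\ge3$, where $\psi\in L_2(P)$ by (2.3).

If $d=2$ and $\Sigma$ is singular, then $v'\nabla q\equiv0$ for some $v\neq0$. For $y$ not parallel to $v$, this gives $q(y)=\lim_{s\to\infty}q(y+sv)=q(v)$. By continuity, this contradicts (iii). □

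For $d\ge4$, (2.3) and (2.4) show that $\nabla K_2(0;\cdot)\in L_2(P^2)$. In that case put

$$\Lambda_n=U_n\pi_2\nabla K_2(0;\cdot)=O_P(n^{-1}),\qquad\widetilde W_{n,2}(t)=W_{n,2}(t)-t'\Lambda_n.$$

**LEMMA 2.3.** *For $|a|\le1/2$ and $n^{-1}\le r\le1/2$,*

$$E[\operatorname{osc}(W_{n,j};a,r)]\le Cn^{-j/2}r^{1/2}(\log n)^j,\qquad1\le j\le m,\tag{2.7}$$

$$E[\operatorname{osc}(W_{n,j};a,r)]\le Cn^{-j/2}r(\log n)^j,\qquad1\le j<d,\tag{2.8}$$

$$E[\operatorname{osc}(\widetilde W_{n,2};a,r)]\le Cn^{-1}r(|a|+r)^{1/2}\log n,\qquad d\ge4.\tag{2.9}$$

PROOF. We apply Theorem 2.1 to $\{K_j(t;\cdot)-K_j(a;\cdot):t\in B(a,r)\}$. If $K(\cdot;x)$ is not constant on $B(a,r)$, this ball meets the affine hull of $d$ of the vertices. By (2.4), that event has probability at most $Cr$. Its conditional probability given $j$ vertices, plus the constant $r$, is an envelope of norm at most $Cr^{1/2}$. This gives (2.7).

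For $j<d$, (2.3) gives the envelope $C(1\wedge r/\delta(a;x))$. By (2.4), its norm is at most $Cr(\log n)^{1/2}$. This gives (2.8).

Let $d\ge4$ and $h(x)=\nabla K_2(a;x)1\{\delta(a;x)>2r\}$. Since $|h|\le C/r$, the kernels

$$K_2(t;\cdot)-K_2(a;\cdot)-(t-a)'h,\qquad t\in B(a,r),$$

satisfy the covering condition uniformly in $a$ and $r$. They have the envelope $C(1\wedge r^2/\delta(a;x)^2)$, whose norm is at most $Cr^{3/2}$ because $\Pr\{\delta\le\epsilon\}\le C\epsilon^3$. So they contribute at most $Cn^{-1}r^{3/2}\log n$.

The remaining linear term contributes at most $Cn^{-1}r\|h-\nabla K_2(0;\cdot)\|_2$. Put $\tau=|a|+r$. Where $\delta(0;x)>4\tau$, we have $|h-\nabla K_2(0;\cdot)|\le C\tau\delta(0;x)^{-2}$. Elsewhere, both $\delta(0;x)$ and $\delta(a;x)$ are at most $5\tau$, and we bound the two terms separately by (2.3). By (2.4), each region contributes at most $C\tau$ to the squared norm. This gives (2.9). □

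**LEMMA 2.4.** *Let $\tau_n=n^{-1/2}(\log n)^2$. Then $\hat\theta_n=o_P(\tau_n)$.*

PROOF. The function $D$ is continuous and $D(t)\le m\Pr\{|X|\ge|t|\}$. So (ii) and (2.1) give $\hat\theta_n\to0$ in probability. By (2.8) and (2.2),

$$W_{n,1}(t)-W_{n,1}(0)=o_P(1)(|t|^2+\tau_n^2)$$

uniformly on $|t|\le1/4$. The inequality $D_n(\hat\theta_n)\ge D_n(0)$, with (ii) and (2.1), now gives $|\hat\theta_n|^2\le o_P(1)(|\hat\theta_n|^2+\tau_n^2)+O_P(n^{-1})$. □

For the rest of this section, $d\ge3$ and $a_n=P_n\psi$, so that $n^{1/2}a_n\overset d\to Z$. We need Lemma 2.3 at the random center $a_n$. The next lemma shows that this costs only a constant. Its first step is the averaging device of Hoeffding (1963).

**LEMMA 2.5.** *Let $V_n(t)=U_ng(t;\cdot)$, where $g$ is a jointly Borel symmetric kernel in $j$ variables. Let $n_1=\lceil n/2\rceil\ge j$, $M\ge1$ and $r\ge1/n$. Then*

$$E\big[\operatorname{osc}(V_n;a_n,r)1\{|a_n|\le Mn^{-1/2}\}\big]\le CM^d\sup_{|a|\le Mn^{-1/2}}E[\operatorname{osc}(V_{n_1};a,2r)].$$

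PROOF. The process $V_n$ is the average of the corresponding processes over all subsamples of size $n_1$. The oscillation is a seminorm, and $a_n$ is symmetric in the observations. Hence the left side can only increase if we replace $V_n$ by $V_{n_1}$.

Cover $B(0,Mn^{-1/2})$ by at most $CM^dn^{d/2}$ balls of radius $1/n$ with centers $a$ in it. If $|a_n-a|\le1/n$, then $B(a_n,r)\subset B(a,2r)$. So the left side is at most

$$\sum_aE\big[\operatorname{osc}(V_{n_1};a,2r)\Pr\{|a_n-a|\le1/n\mid X_1,\dots,X_{n_1}\}\big].$$

By Lemma 2.2 and Theorem 2.2, applied to the last $n-n_1$ observations, each conditional probability is at most $Cn^{-d/2}$. □

**LEMMA 2.6.** *Let $r_n=n^{-5/6}$ and $\Lambda_n=0$ if $d=3$, and let $r_n=n^{-1}$ if $d\ge4$. Put $H_n=m(P_n-P)\nabla^2K_1(0;\cdot)$. Then*

$$AR_n=H_na_n+\tfrac12\nabla^3D(0)[a_n,a_n]+\tbinom m2\Lambda_n+o_P(r_n+|H_na_n|).\tag{2.10}$$

PROOF. Let $W_n=D_n-\Phi_n$. We first show that

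$$\sup_{|s|\le\tau_n}\frac{|W_n(a_n+s)-W_n(a_n)-\binom m2s'\Lambda_n|}{|s|^2+r_n^2}=o_P(1).\tag{2.11}$$

It suffices to work on $\{|a_n|\le Mn^{-1/2}\}$ for fixed $M$. Apply Lemma 2.5, Lemma 2.3 and (2.2) to each Hoeffding term. Up to constants and powers of $\log n$, the expected contributions to (2.11) are:

| case | estimate used | contribution |
|---|---|---|
| $d=3$, $j=2$ | (2.8) | $n^{-1}r_n^{-1}=n^{-1/6}$ |
| $d=3$, $j\ge3$ | (2.7) | $n^{-3/2}r_n^{-3/2}=n^{-1/4}$ |
| $d\ge4$, $j=2$ | (2.9) | $\tau_n^{1/2}$ |
| $d\ge4$, $j=3$ | (2.8) | $n^{-3/2}r_n^{-1}=n^{-1/2}$ |
| $d\ge4$, $j\ge4$ | (2.7) | $n^{-2}r_n^{-3/2}=n^{-1/2}$ |

This proves (2.11).

Since $n\tau_n^d\to0$, we may assume that $\min_i|X_i|>4\tau_n$. Then $\Phi_n$ is $C^3$ on $B(0,2\tau_n)$, and there

$$|\nabla^3\Phi_n|\le Cn^{-1}\sum_i\delta(0;X_i)^{-3}1\{|X_i|>4\tau_n\}.$$

This bound is $O_P(\log n)$ if $d=3$. If $d\ge4$, then $\delta(0;X)^{-3}$ is integrable, and dominated convergence gives

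$$E\Big[\sup_{|t|\le2\tau_n}|\nabla^3K_1(t;X)-\nabla^3K_1(0;X)|\,1\{|X|>4\tau_n\}\Big]\to0.$$

In that case, the law of large numbers and Lemma 2.2 show that $\nabla^3\Phi_n=\nabla^3D(0)+o_P(1)$ uniformly on the ball.

We have $\nabla\Phi_n(0)=Aa_n$ and $\nabla^2\Phi_n(0)=-A+H_n$, where $H_n=o_P(1)$. Hence, for every $d\ge3$, $\nabla^2\Phi_n=-A+o_P(1)$ uniformly on the ball, and

$$\nabla\Phi_n(a_n)=H_na_n+\tfrac12\nabla^3D(0)[a_n,a_n]+o_P(r_n).\tag{2.12}$$

Let $s_n=A^{-1}(\nabla\Phi_n(a_n)+\binom m2\Lambda_n)$. By (2.11) and Taylor's theorem, uniformly on $|s|\le\tau_n$,

$$D_n(a_n+s)-D_n(a_n)=\tfrac12\|s_n\|_A^2-\tfrac12\|s-s_n\|_A^2+o_P(1)(|s|^2+r_n^2).$$

Both $s_n$ and $R_n$ are $o_P(\tau_n)$, and $R_n$ maximizes the left side. Comparing these two points gives

$$\|R_n-s_n\|_A^2\le o_P(1)(|R_n|^2+|s_n|^2+r_n^2).$$

So $R_n=s_n+o_P(|s_n|+r_n)$, and (2.10) follows from (2.12). □

PROOF OF PARTS (b) AND (c) OF THEOREM 1.1. By (2.5), $m\nabla^2K_1(0;\cdot)-\nabla^2q\in L_2(P)$. Hence

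$$H_n=(P_n-P)\nabla^2q+O_P(n^{-1/2}).$$

Let $c_n=n^{2/3}$ if $d=3$ and $c_n=(n\log n)^{1/2}$ if $d=4$. By (2.10), the convergence follows once we show that

$$\big(nc_n^{-1}(P_n-P)\nabla^2q,\ n^{1/2}a_n\big)\overset d\to(S,Z).\tag{2.13}$$

Fix a matrix $T$ and a vector $z$. Put $\xi=\beta(X)/c_n$, $\zeta=n^{-1/2}z'\psi(X)$ and $\chi(u)=e^{iu}-1-iu$. Since $n(E[\xi+\zeta])^2\to0$, the joint characteristic function converges to $\exp(\lim nE[\chi(\xi+\zeta)])$, provided that this limit exists. Now

$$\chi(\xi+\zeta)=\chi(\xi)+\chi(\zeta)+(e^{i\xi}-1)(e^{i\zeta}-1),$$

and $nE[\chi(\zeta)]\to-\frac12z'\Sigma z$. The product term contributes at most

$$Cn^{1/2}E\big[(1\wedge c_n^{-1}|X|^{-2})\,\delta(0;X)^{-1}\big],$$

which is $O(n^{-1/6}\log n)$ if $d=3$ and $O((\log n)^{-1/2})$ if $d=4$. Since $\beta$ is homogeneous of degree $-2$,

$$nE[\chi(\xi)]=nc_n^{-d/2}\int\chi(\beta(y))f(c_n^{-1/2}y)\,dy,\qquad|\chi(\beta(y))|\le C(|y|^{-2}\wedge|y|^{-4}).$$

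If $d=3$, the factor in front is 1, and the integral converges to $f(0)\int\chi(\beta)\,dy$.

If $d=4$, the factor is $1/\log n$. The region $|y|\le1$ contributes $O(1)$ to the integral, and elsewhere $\chi(\beta)=-\beta^2/2+O(|y|^{-6})$. In polar coordinates the integral is therefore $-\frac12f(0)\log(c_n^{1/2})\int\beta^2d\sigma+O(1)$. So $nE[\chi(\xi)]\to-\frac18f(0)\int\beta^2d\sigma$. This proves (2.13).

It remains to show that $SZ\ne0$ a.s. The subspace

$$\mathcal N=\{z:\nabla^2q(y)z=0\text{ for all }y\ne0\}$$

is proper, since otherwise $q$ would be affine and bounded, hence constant. So $Z\notin\mathcal N$ a.s. For fixed $z\notin\mathcal N$, some coordinate of $Sz$ has a nondegenerate stable or normal law, which has no atoms. □

PROOF OF PART (d) OF THEOREM 1.1. Now $\nabla^2K_1(0;\cdot)\in L_2(P)$. For finitely many square integrable kernels, the statistics $n^{j/2}U_n\pi_jg$, $j=1,2$, converge jointly in distribution to $I_j(\pi_jg)$ (Dynkin and Mandelbaum (1983)). So (2.10) gives the stated limit.

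By the product formula for Wiener–Itô integrals, the expression in braces is a constant plus $I_2(\pi_2g)$, where

$$g(x,y)=\tfrac m2\big(\nabla^2K_1(0;x)\psi(y)+\nabla^2K_1(0;y)\psi(x)\big)+\tfrac12\nabla^3D(0)[\psi(x),\psi(y)]+\tbinom m2\nabla K_2(0;x,y).$$

A nonzero real double integral is a weighted sum of independent centered chi-square variables, so it has no atoms. It therefore suffices to show that $\pi_2g\ne0$.

Suppose that $\pi_2g=0$. Then, for $P^2$-almost every $(y_1,y_2)$, the function $g(\cdot,y_1)-g(\cdot,y_2)$ is $P$-a.e. constant. As $f(0)>0$, it is Lebesgue-a.e. constant near $0$. If the unit vector $u$ is not parallel to $y$, then $\delta(0;\epsilon u,y)$ is of exact order $\epsilon$ as $\epsilon\downarrow0$. So (2.3) and (2.5) give

$$\epsilon^2g(\epsilon u,y)\to\tfrac12\nabla^2q(u)\psi(y).$$

By Fubini's theorem and the continuity of $\nabla^2q$, we get $\psi(X_1)-\psi(X_2)\in\mathcal N$ a.s. This contradicts the positive definiteness of $\Sigma$. □

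## 3. Proof of Theorem 1.2

Let $d=2$. We work in the scale $u=n^{1/2}t$, and put $\hat u=n^{1/2}\hat\theta_n$ and $u_k=n^{1/2}\theta_{n,k}$. In this scale the observations near the origin are approximately a Poisson process. We will reveal that process from the outside, along a decreasing sequence of discs.

Let $B_0=B(0,L_1^7)$ and $G_0=B(0,L_1^2)$. For a Poisson process $\Pi$ on $B_0$ with intensity $f(0)$, and a Borel set $B\subset B_0$, define

$$Q_B(u)=\int_Bq(y-u)\,\big(\Pi(dy)-f(0)\,dy\big).$$

Off $\Pi$, the gradient of $Q_B$ is obtained by differentiating under the integral, as in Lemma 2.2.

**LEMMA 3.1.** *On an enlarged probability space there are such a process $\Pi$ and a vector $b_1$, independent of $\Pi$, with $L_1^{-1/2}b_1\overset d\to N(0,\Sigma)$, for which*

$$M_n(u)=Q_{B_0}(u)-\tfrac12\|u-b_1\|_A^2$$

*satisfies, uniformly on $G_0$ and on $G_0\setminus\Pi$ respectively,*

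$$n\big(D_n(n^{-1/2}u)-D_n(0)\big)=M_n(u)-M_n(0)+O_P(1),\tag{3.1}$$

$$n^{1/2}\nabla\Phi_n(n^{-1/2}u)=\nabla M_n(u)+o_P(1)\big(1+\operatorname{dist}(u,\Pi)^{-1}\big).\tag{3.2}$$

PROOF. Let $\rho=n^{-1/2}L_1^7$ and $p_n=\Pr\{|X|\le\rho\}=O(L_1^{14}/n)$. Call $X_i$ near if $|X_i|\le\rho$, and far otherwise. Let $Y_i=X_i$ if $X_i$ is far. If $X_i$ is near, let $Y_i$ be a new draw from the law of $X$ given $|X|>\rho$. The $Y_i$ are i.i.d. and independent of the indices and positions of the near points. Put

$$b_1=n^{-1/2}\sum_{i=1}^n\big(\psi(Y_i)-E[\psi(Y_i)]\big).$$

By (2.5), $A\psi=-\nabla q+O(1)$. Polar coordinates then give

$$\operatorname{Cov}(\psi(Y_1))=2\Sigma\log(1/\rho)+O(1)\sim\Sigma L_1.$$

Also $n^{-1/2}|\psi(Y_i)|\le CL_1^{-7}$. Lindeberg's theorem gives the limit of $L_1^{-1/2}b_1$.

The rescaled near points are within total variation distance $np_n^2$ of a Poisson process on $B_0$ with intensity $f(n^{-1/2}y)$. That process is within $Cn^{-1/2}L_1^{21}$ of one with intensity $f(0)$. So we can construct $\Pi$, independently of the $Y_i$, equal to the set of rescaled near points with probability tending to one.

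Write $n\Phi_n(n^{-1/2}u)=nD(n^{-1/2}u)+\Psi_1(u)+\Psi_2(u)$, where $\Psi_1$ and $\Psi_2$ are the centered sums of $3K_1(n^{-1/2}u;X_i)$ over the near and far points. On $G_0$, the first term differs from $nD(0)-\frac12\|u\|_A^2$ by $o(1)$, in value and in gradient.

There are $O_P(L_1^{14})$ near points. By (2.5), replacing $3K_1$ by $q$, and $f$ by $f(0)$, changes $\Psi_1$ by $O_P(n^{-1/2}L_1^{21})$. It changes $\nabla\Psi_1(u)$ by at most this amount times $1+\operatorname{dist}(u,\Pi)^{-1}$. These replacements turn $\Psi_1$ into $Q_{B_0}$.

For the far points, (2.3) gives

$$E[|\nabla^2\Psi_2(0)|^2]\le Cn^{-1}\rho^{-2}=CL_1^{-14},\qquad E\Big[\sup_{G_0}|\nabla^3\Psi_2|\Big]\le Cn^{-1/2}\rho^{-1}=CL_1^{-7}.$$

Moreover, $E[|\nabla\Psi_2(0)-Ab_1|]\le Cn^{1/2}p_n$. So on $G_0$ we have $\nabla\Psi_2=Ab_1+O_P(L_1^{-3})$ and $\Psi_2(u)-\Psi_2(0)=u'Ab_1+o_P(1)$. Adding the three terms proves (3.2) and, with (2.1), also (3.1). □

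**LEMMA 3.2.** *Let the set $B\subset B_0$ and the points $a,b$ be nonrandom.*

(a) *If $\operatorname{dist}(b,B)\ge R\ge1$, then*

$$E\Big[\sup_{0<|s|\le R/2}\frac{|\nabla Q_B(b+s)-\nabla Q_B(b)|}{|s|+|s|^2}\Big]\le\frac CR.$$

(b) *If $B\subset B(b,2R)$, $R\ge2$ and $1\le r\le R$, then $E[\operatorname{osc}(Q_B;b,r)]\le Cr\log R$.*

(c) *Suppose that $\Delta=|a-b|\to\infty$, that $B\supset B(a,\Delta)\cup B(b,\Delta)$, and that $0\le\rho_1,\rho_2\le\Delta^{o(1)}$. Then*

$$(\log\Delta)^{-1/2}A^{-1}\big(\nabla Q_{B\setminus B(a,\rho_1)}(a)-\nabla Q_{B\setminus B(b,\rho_2)}(b)\big)\overset d\to N(0,4\Sigma).$$

PROOF. For (a), use Taylor's theorem with the bounds

$$E[|\nabla^2Q_B(b)|^2]\le C\int_{|y|\ge R}|y|^{-4}dy,\qquad E\Big[\sup_{B(b,R/2)}|\nabla^3Q_B|\Big]\le C\int_{|y|\ge R}|y|^{-3}dy.$$

For (b), let $N=\Pi(B)$ and let $\nu$ be the uniform law on $B$. Given $N$, the points are i.i.d. with law $\nu$. If $\nu_N$ is their empirical measure, the centered Poisson measure is $N(\nu_N-\nu)+(N-E[N])\nu$. The functions $q(\cdot-b-s)-q(\cdot-b)$, $|s|\le r$, have the envelope $F(y)=C(1\wedge r/|y-b|)$, which is at least $1/R$ on $B$. Apply Theorem 2.1 to the first part of the measure and the Cauchy–Schwarz inequality to the second. This gives the bound $C(\log R\int_BF^2dy)^{1/2}\le Cr\log R$.

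For (c), we may assume $\rho_1,\rho_2\ge1$, because $\nabla q$ is locally integrable. Apart from the factor $A^{-1}$, the difference is the centered Poisson integral of

$$\nabla q(y-b)1\{\rho_2<|y-b|<\Delta/2\}-\nabla q(y-a)1\{\rho_1<|y-a|<\Delta/2\}+w(y).$$

Here $|w(y)|\le C/\Delta$ for $|y-a|\le2\Delta$, and $|w(y)|\le C\Delta|y-a|^{-2}$ elsewhere. So $w$ contributes a bounded variance. The two annuli are disjoint. After multiplication by $A^{-1}$, they contribute the covariances $2\Sigma\log(\Delta/2\rho_i)\sim2\Sigma\log\Delta$. The integrands are bounded, so the normalized cumulants of order three and higher tend to zero. □

Put $b_0=0$, and define recursively, for $k\ge0$,

$$B_{k+1}=B_k\cap B(b_{k+1},L_{k+2}^7),\qquad b_{k+2}=b_{k+1}+A^{-1}\nabla Q_{B_k\setminus B_{k+1}}(b_{k+1}).\tag{3.3}$$

Let $G_k=B(b_k,L_{k+1}^2)$. Let $\mathcal F_0=\sigma(b_1)$, and let $\mathcal F_{k+1}$ be generated by $\mathcal F_k$ and the restriction of $\Pi$ to $B_k\setminus B_{k+1}$. Then $b_{k+1}$ and $B_{k+1}$ are $\mathcal F_k$-measurable. Poisson processes on disjoint sets are independent. So, by induction, given $\mathcal F_k$ the restriction of $\Pi$ to $B_k$ is Poisson with intensity $f(0)$. Lemma 3.2 can therefore be applied conditionally on $\mathcal F_k$.

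**LEMMA 3.3.** *For each fixed $k\ge0$:*

(a) *$b_{k+1}-b_k=O_P(L_{k+1}^{1/2})$, and $\Pr\{B_k=B(b_k,L_{k+1}^7)\}\to1$.*

(b) *The function $N_k(u)=M_n(u)-Q_{B_k}(u)+\frac12\|u-b_{k+1}\|_A^2$ satisfies $\sup_{G_k}|\nabla N_k|=O_P(L_{k+1}^{-3})$.*

(c) *$\Pr\{\hat u\in G_k\}\to1$.*

PROOF. For $k=0$, (a) follows from Lemma 3.1, $N_0$ is constant, and (c) is Lemma 2.4. Assume the claims for $k$. By (a), with probability tending to one,

$$G_{k+1}\subset B(b_{k+1},L_{k+2}^7)\subset G_k\subset B_k.$$

On this event, $E[|b_{k+2}-b_{k+1}|^2\mid\mathcal F_k]\le C\log L_{k+1}=CL_{k+2}$. This proves (a) for $k+1$.

By (3.3),

$$\nabla N_{k+1}(u)-\nabla N_k(u)=\nabla Q_{B_k\setminus B_{k+1}}(u)-\nabla Q_{B_k\setminus B_{k+1}}(b_{k+1}).$$

By Lemma 3.2(a), this is $O_P(L_{k+2}^4/L_{k+2}^7)$ uniformly on $G_{k+1}$. This proves (b) for $k+1$.

Let $s=\hat u-b_{k+1}$. By (3.1), $M_n(\hat u)\ge M_n(b_{k+1})-O_P(1)$. By (b), $N_k$ varies by $o_P(1)$ on $G_k$. Hence, by (c),

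$$\tfrac12\|s\|_A^2\le Q_{B_k}(b_{k+1}+s)-Q_{B_k}(b_{k+1})+O_P(1).$$

Apply Lemma 3.2(b) with $R=L_{k+1}^7$, and then (2.2) on $|s|\le2L_{k+1}^2$ with $\rho=L_{k+2}^2$. The increment on the right is $O_P(L_{k+2}^{-1})(|s|^2+L_{k+2}^4)$. So $s=o_P(L_{k+2}^2)$, which proves (c) for $k+1$. □

PROOF OF PART (a) OF THEOREM 1.2. We construct $\mathcal F_k$-measurable points $u_k^*$ such that $u_k-u_k^*=o_P(1)$ and such that the vectors $\zeta_k=L_{k+1}^{-1/2}(b_{k+1}-u_k^*)$ satisfy

$$(\zeta_0,\dots,\zeta_k)\overset d\to(Z_0,2^{1/2}Z_1,\dots,2^{1/2}Z_k).\tag{3.4}$$

This suffices, because Lemma 3.3(c) then gives $\hat u-u_k=L_{k+1}^{1/2}\zeta_k+O_P(L_{k+2}^2)$.

For $k=0$, take $u_0^*=0$. Suppose that $u_k^*$ has been constructed. By (3.4), $\Delta=|b_{k+1}-u_k^*|$ has exact order $L_{k+1}^{1/2}$ in probability. In particular, $\log\Delta/L_{k+2}\to1/2$ in probability. By Lemma 3.3(a), $B(u_k^*,2\Delta)\subset G_k\subset B_k$ with probability tending to one. Conditioning on $\mathcal F_k$ shows that $\operatorname{dist}(u_k^*,\Pi)^{-1}=O_P(1)$, and hence the same holds for $u_k$. So (3.2) and Lemma 3.3(b) give

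$$u_{k+1}=b_{k+1}+A^{-1}\nabla Q_{B_k}(u_k)+o_P(1).\tag{3.5}$$

We may replace $u_k$ by $u_k^*$ on the right. To see this, split $B_k$ into $B(u_k^*,1)$ and the rest. The rest is handled by Lemma 3.2(a) with $R=1$. The process $s\mapsto\nabla Q_{B(u_k^*,1)}(u_k^*+s)$ has a conditional law that does not depend on $n$, and it is a.s. continuous at $0$.

Next, with probability tending to one, the conditional variance of $\nabla Q_{B_{k+1}}(u_k^*)$ is at most $CL_{k+2}^{14}/\Delta^2$. So this vector is $o_P(1)$. The point

$$u_{k+1}^*=b_{k+1}+A^{-1}\nabla Q_{B_k\setminus B_{k+1}}(u_k^*)$$

is $\mathcal F_{k+1}$-measurable, and (3.5) gives $u_{k+1}-u_{k+1}^*=o_P(1)$. By (3.3),

$$b_{k+2}-u_{k+1}^*=A^{-1}\big(\nabla Q_{B_k\setminus B_{k+1}}(b_{k+1})-\nabla Q_{B_k}(u_k^*)\big)+o_P(1).$$

Apply Lemma 3.2(c) conditionally, with $\rho_1=L_{k+2}^7$ and $\rho_2=0$. It shows that the law of $\zeta_{k+1}$ given $\mathcal F_k$ converges in probability to $N(0,2\Sigma)$. Since $\zeta_0,\dots,\zeta_k$ are $\mathcal F_k$-measurable, (3.4) holds for $k+1$. □

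PROOF OF PART (b) OF THEOREM 1.2. Take four independent blocks of observations. Blocks 1 and 2 have size $\lfloor n/2\rfloor$, and blocks 3 and 4 have size $\lceil n/2\rceil$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $\hat u^{ij}$ be the rescaled median of the union of blocks $i$ and $j$. Put

$$\Theta_n=\hat u^{13}-\hat u^{14}-\hat u^{23}+\hat u^{24}.$$

Every linear statistic cancels in this alternating sum. So, if the functions $\phi_n$ existed, we would have $\Theta_n=o_P(L_2^{1/2})$.

Carry out the construction of Lemma 3.1 in each block, keeping the same $\rho$ and the same scaling $n^{1/2}$. This gives mutually independent vectors $b^i$ and Poisson processes $\Pi^i$ of intensity $f(0)/2$, $1\le i\le4$, with $L_1^{-1/2}b^i\overset d\to N(0,\Sigma/2)$. Let $Q^i$ be the field of $\Pi^i$. For the sample $(i,j)$, the conclusions of Lemma 3.1 hold with $b^{ij}=b^i+b^j$ and $\Pi^i+\Pi^j$. By (3.3) and Lemma 3.3(c) with $k=2$,

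$$\hat u^{ij}=b^{ij}+A^{-1}\nabla\big(Q^i_{B^{ij}}+Q^j_{B^{ij}}\big)(b^{ij})+O_P(L_3^2),\qquad B^{ij}=B_0\setminus B(b^{ij},L_2^7).$$

The terms $b^{ij}$ cancel in $\Theta_n$. Given $b^1,\dots,b^4$, the field terms form four independent differences, one for each $\Pi^i$. Each is of the type in Lemma 3.2(c), with half the intensity and with $\log\Delta/L_2\to1/2$ in probability. Hence $L_2^{-1/2}\Theta_n\overset d\to N(0,4\Sigma)$, a contradiction. □

## 4. Proof of Proposition 1.1

Condition (i) and the positivity of $f$ are clear. Let $D^\epsilon$ be the depth of the mixture. It is real analytic in $(t,\epsilon)$, and $\sup_t|D^\epsilon(t)-D^0(t)|\le m\epsilon$.

For $\epsilon=0$, the mean $\bar X$ of $X_1,\dots,X_m$ is normal and independent of the vectors $X_i-\bar X$. So $D^0(t)=E[\gamma(t-\bar X)]$, where $\gamma(z)$ is the probability that $z$ lies in the convex hull of these vectors. This hull contains $0$, so $\gamma$ is radial and nonincreasing in $|z|$. Hence $D^0$ is a mixture of the functions $t\mapsto\Pr\{|\bar X-t|\le r\}$, $r>0$. Each of them is radial, has its unique maximum at $0$, and has negative Laplacian there by the divergence theorem. So (ii) holds for $\epsilon=0$. By the implicit function theorem and the uniform bound above, (ii) holds for small $\epsilon$, with a maximizer $\theta(\epsilon)$ that is analytic near $\epsilon=0$.

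Let $v(\epsilon)=D^\epsilon(\theta(\epsilon))$, and let $\varphi$ be the standard normal density on $\mathbb R^d$. Since the gradient vanishes at $\theta(\epsilon)$,

$$v'(\epsilon)=\int q_\epsilon(x-\theta(\epsilon))\big(\varphi(x-\mu)-\varphi(x)\big)\,dx,$$

where $q_\epsilon$ is the function $q$ of the mixture. So $q_\epsilon$ is nonconstant whenever $v'(\epsilon)\ne0$. By analyticity, it is enough to show that $v$ is not constant.

Wagner and Welzl (2001) proved that the simplicial depth of a point under an absolutely continuous law is at most $2^{-d}$, with equality exactly when every hyperplane through the point bisects the law. Thus $v(0)=2^{-d}$. Suppose that $v(\epsilon)=2^{-d}$ for some small $\epsilon>0$. Then, with $F_0$ the standard normal distribution function,

$$(1-\epsilon)F_0(u'\theta(\epsilon))+\epsilon F_0(u'(\theta(\epsilon)-\mu))=\tfrac12\qquad\text{for all }|u|=1.$$

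Taking $u\perp\mu$ gives $\theta(\epsilon)=s\mu$ for some $s$. Expanding in powers of $u'\mu$ then gives $(1-\epsilon)s=\epsilon(1-s)$ and $(1-\epsilon)s^3=\epsilon(1-s)^3$. These equations force $\epsilon=1/2$. Hence $v(\epsilon)<v(0)$ for small $\epsilon>0$. □
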